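# Minimal moment kernels: a non-redundant parameterization of equivariant kernels with sharp regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels that respect rotations and reflections have a simple Cartesian description. Fang, Schlamowitz, Bennecke and Tward showed that each one is a sum of radial functions times products of coordinates and Kronecker deltas. These products are redundant, and the theorem does not control the radial functions, which need not be continuous even when the kernel is. We resolve both issues in every dimension $d\ge2$, for every tensor rank $r$, and for kernels of any number $n$ of points. An explicit rule selects a subfamily of the products that is complete and as small as any generating family can be. The expansion is unique at all ranks exactly when $d\ge 2n-1$, which includes all convolution kernels. Every kernel of class $C^{r+2m}$ has coefficients that are $C^m$ functions of the inner products, and the exponent $r+2m$ is optimal. This answers a question of Gregory et al. about continuous equivariant functions. The same rule gives unique expansions for kernels equivariant only to rotations, and for Lorentz-equivariant kernels, including on the light cone.

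## 1 Introduction

An equivariant layer is built by listing basic kernels and learning a scalar coefficient function for each. The list must be complete, so that no equivariant map is lost. It should contain nothing superfluous, since redundant terms cost memory and make weights unidentifiable. Well-behaved kernels should also have well-behaved coefficients, since the coefficients are what a network interpolates.

Steerable methods obtain such lists from representation theory [2, 3, 4]. For convolutions they give non-redundant bases, but these are organized by irreducible representations and must be constructed for each dimension.

A second line of work uses Cartesian products, following Weyl [7]. Fang et al. [1, Theorem 2.1] prove that their *moment kernels* span all $O(d)$-equivariant convolution kernels, and note that the expansion need not be unique. Villar et al. [5] and Gregory et al. [6] give corresponding spanning families for functions of several vectors. The tensor-valued results of [6] concern polynomial and entire functions, and [6, Remark 1] leaves the continuous case open.

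Invariant theory supplies partial refinements. Explicit vector space bases of orthogonal invariants are known [8, 9, 10], but a basis over the real numbers does not identify minimal generators over the radial functions. Erickson and Hunziker [11] decompose modules of equivariant polynomials, with outputs restricted to exterior powers in the orthogonal case. Liu and Kileel [12] compute minimal generators algorithmically, up to a given degree. On the analytic side, $C^\infty$ equivariant maps have $C^\infty$ coefficients [13, 14], and finite smoothness has been studied for scalar invariants [15, 16].

Here we attach an integer, the *width*, to each moment kernel, and show that those of width at most $d$ form a minimal generating family for all $d$, $n$ and $r$. We also find the exact smoothness a kernel needs to guarantee $C^m$ coefficients. To our knowledge both results are new, apart from the scalar case $r=0$.

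The proofs borrow several ideas. Rewriting diagrams and then counting the survivors is the strategy of Rubey and Westbury [17] for symplectic invariants. Our count adapts the bijection of Sundaram [18] and Chen et al. [19]. The terms we eliminate are antidiagonal terms of symmetric minors, as considered in [20]. The regularity proof combines the slice induction of Schwarz [13] with Whitney's gluing method [21].

## 2 Admissible moment kernels

We fix the transformation law (§2.1), define the width (§2.2), and state the main theorem (§2.3). We then treat other groups (§2.4) and implementation (§2.5).

### 2.1 Equivariant kernels of several points

**Definitions.** Let $V=\mathbb R^d$ and $X=(x_1,\dots,x_n)\in V^n$. A rank-$r$ kernel $k:V^n\to V^{\otimes r}$ is *equivariant* if
$$k(Rx_1,\dots,Rx_n)=R^{\otimes r}k(x_1,\dots,x_n)\qquad\text{for all }R\in O(d).\tag{1}$$
For $n=1$ this is the constraint on convolution kernels in [1]. Larger $n$ describes multilinear convolutions and many-body interactions.

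**Radial variables.** The role of $|x|^2$ is played by the Gram matrix $G(X)=(g_{ab})$, where $g_{ab}=x_a\cdot x_b$. It lies in the space $\mathrm{Sym}_n$ of symmetric matrices and determines $X$ up to $O(d)$.

### 2.2 Signatures and their width

Place positions $1,\dots,r+n$ on a line. The first $r$ are *slots*, one for each tensor index, and position $r+c$ stands for $x_c$. A *signature* $\sigma$ is a set of arcs $(a,b)$, with $a<b$ and $a\le r$, such that every slot lies on exactly one arc. Its moment kernel is
$$M_\sigma^{i_1\dots i_r}(X)=\prod_{(a,b)\in\sigma,\ b\le r}\delta^{i_ai_b}\prod_{(a,r+c)\in\sigma}x_c^{i_a}.$$
This satisfies (1) and is homogeneous in $X$ of some degree $\deg\sigma\le r$. For $n=1$ these are the products used in [1].

For $0\le j\le r$, take the arcs with $a\le j<b$ in order of increasing $a$. Their right ends $b$ form a word $W_j$.

**Definition.** The *width* of $\sigma$ is the largest total length of two disjoint, strictly decreasing, possibly empty subsequences of a single word $W_j$. A signature is *admissible* if its width is at most $d$. We write $\Sigma$ for the set of admissible signatures.

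A decreasing subsequence is a family of strictly nested arcs. Admissibility therefore says that two nested families passing over a common gap contain at most $d$ arcs together.

### 2.3 Characterization by admissible moment kernels

**Theorem 2.1** (Minimal moment expansion; proved in Appendices A and B). *Let $d\ge2$, $n\ge1$ and $r\ge0$.*

**(a) Completeness.** *Every equivariant kernel can be written as*
$$k(X)=\sum_{\sigma\in\Sigma}f_\sigma(G(X))\,M_\sigma(X).\tag{2}$$
*If $k$ is polynomial, the $f_\sigma$ can be chosen polynomial.*

**(b) Minimality.** *Any family of smooth equivariant kernels that generates all polynomial equivariant kernels, using smooth invariant coefficients, has at least $|\Sigma|$ members.*

**(c) Uniqueness.** *If $d\ge2n-1$, the tensors $M_\sigma(X)$, $\sigma\in\Sigma$, are linearly independent whenever $x_1,\dots,x_n$ are. Thus $k$ determines each $f_\sigma$ on the positive definite matrices. If $d<2n-1$, then at rank $2\lfloor d/2\rfloor$ no family of polynomial kernels gives unique expansions with invariant polynomial coefficients.*

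**(d) Sharp regularity.** *Let $m\ge0$ be an integer. If $k$ is of class $C^{r+2m}$, then (2) holds with $f_\sigma\in C^m(\mathrm{Sym}_n)$ depending linearly and continuously on $k$. If $r+2m\ge1$, there is an equivariant kernel of class $C^{r+2m-1}$, with Lipschitz derivatives of that order, which has no expansion with $C^m$ coefficients, even using all signatures.*

Continuity in (d) refers to uniform convergence of derivatives on compact sets.

The theorem of [1] follows from (a) with $n=1$. Part (d) with $m=0$ answers the question in [6]. For $r\ge1$, a continuous kernel need not have continuous coefficients, and $C^r$ is the least integer smoothness that guarantees them.

For convolution kernels, derivatives are lost only when a coefficient is separated from its product.

**Proposition 2.2** (Proved in Appendix B.4). *Let $n=1$ and $0\le m\le\infty$. An equivariant kernel is of class $C^m$ if and only if every term $f_\sigma(|x|^2)M_\sigma(x)$ of (2) is.*

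**Low-rank cases.** Take $d=2$, $n=1$ and $r=4$, the matrix-to-matrix kernels of the 2D networks in [1]. The products $x^ix^j\delta^{kl}$ and $x^ix^k\delta^{jl}$ have $W_3=554$ and $W_3=545$, so both have width 3. The other eight signatures are admissible. The first product is eliminated by
$$x^ix^j\delta^{kl}=|x|^2(\delta^{ij}\delta^{kl}-\delta^{il}\delta^{jk})-\delta^{ij}x^kx^l+\delta^{il}x^jx^k+\delta^{jk}x^ix^l,\tag{3}$$
and the second by exchanging $j$ and $k$.

The choice of what to discard matters. One could instead use (3) to remove $\delta^{ij}\delta^{kl}$ and $\delta^{ik}\delta^{jl}$, which also leaves a basis at every $x\ne0$. The constant kernel $\delta^{ij}\delta^{kl}$ would then have the discontinuous term $|x|^{-2}x^ix^j\delta^{kl}$.

**Counting signatures.** When $d\ge2n-1$, Appendix A.5 shows that $|\Sigma|$ is the dimension of the $O(d-n)$-fixed subspace of $V^{\otimes r}$. Averaging the character gives
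$$|\Sigma|=\int_{O(d-n)}(n+\operatorname{tr}h)^r\,dh\le d^r.$$
The total number of signatures grows faster than any exponential in $r$. Table 1 compares the two.

*Table 1: Number of coefficient functions.*

| | $r=4$ | $r=6$ | $r=8$ | $r=10$ |
|---|---|---|---|---|
| $n=1$, all signatures | 10 | 76 | 764 | 9496 |
| $n=1$, admissible, $d=2$ | 8 | 32 | 128 | 512 |
| $n=1$, admissible, $d=3$ | 10 | 71 | 554 | 4477 |
| $n=2$, all signatures | 43 | 499 | 7193 | 123109 |
| $n=2$, admissible, $d=3$ | 41 | 365 | 3281 | 29525 |

### 2.4 Other symmetry groups

**Rotations only.** A *pseudotensor kernel* satisfies (1) with an extra factor $\det R$. If $k$ is $SO(d)$-equivariant and $F$ is a reflection, the kernels $\frac12\big(k(X)\pm F^{\otimes r}k(FX)\big)$ split $k$ uniquely into an equivariant part and a pseudotensor part. It therefore suffices to describe the latter.

Let $\Sigma^\epsilon$ consist of the admissible signatures of rank $d+r$ whose word $W_d$ is strictly decreasing of length $d$. Let $M^\epsilon_\sigma$ be the contraction of the first $d$ indices of $M_\sigma$ with the Levi-Civita symbol $\epsilon$.

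**Proposition 2.3** (Proved in Appendix C.1). *Parts (a), (b) and the independence statement in (c) hold for rank-$r$ pseudotensor kernels and the family $M^\epsilon_\sigma$, $\sigma\in\Sigma^\epsilon$. Pseudotensor kernels of class $C^{d+r+2m}$ have $C^m$ coefficients.*

**Lorentz groups.** Let $\eta$ be an indefinite nondegenerate symmetric form. Replace $\delta^{ij}$ in $M_\sigma$ by the inverse metric $\eta^{ij}$.

**Proposition 2.4** (Proved in Appendix C.2). *Let $d\ge3$ and $n=1$. Every $O(\eta)$-equivariant kernel on $V\setminus\{0\}$ has a unique expansion $\sum_{\sigma\in\Sigma}f_\sigma(\eta(x,x))M_\sigma(x)$, valid also at null vectors. The kernel is $C^m$ if and only if all $f_\sigma$ are $C^m$ on $\mathbb R$.*

### 2.5 Implementation

Code that enumerates signatures needs only one extra test: apply Schensted insertion to each $W_j$, and keep $\sigma$ if the first two columns never hold more than $d$ cells. Appendix A.3 also generates $\Sigma$ directly.

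As an example, a $3\times3$ stencil has radii $0$, $1$ and $\sqrt2$. A rank-4 kernel on it has exactly $3+8+8=19$ free weights, whereas three samples for each of the ten signatures use 30.

## 3 Discussion

**Summary.** One inequality, width at most $d$, reduces the moment kernels to a minimal generating family. For convolutions the expansion is unique, and each term is as smooth as the kernel. For any number of points, $r+2m$ derivatives of the kernel give $m$ derivatives of the coefficients, and fewer do not suffice.

**Limitations.** The results are theoretical, and we report no training experiments. The set $\Sigma$ depends on the ordering of the indices and points. We do not track the constants in (d), and we do not claim that the exponent in Proposition 2.3 is optimal. Identities such as (3) multiply coefficients by $|x|^2$, so with a coarse radial interpolation scheme the full and reduced families can have different spans.

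**Broader impact.** Uniqueness makes the radial functions of a convolution kernel well-defined quantities that can be inspected and regularized. This is achieved without leaving the Cartesian form proposed in [1].

## Appendix A. Proof of completeness, minimality and uniqueness

We prove Theorem 2.1(a)–(c). A determinant identity removes every inadmissible signature, and a count shows that nothing further can be removed.

*Notation.* Let $\mathcal P$ be the real polynomials in $X$, and $\mathcal A$ the invariant ones. Let $\mathfrak m\subset\mathcal A$ be the ideal generated by the $g_{ab}$. Let $\mathcal M$ be the $\mathcal A$-module of polynomial equivariant kernels of rank $r$.

### A.1 Classical results used

**(F1)** [7] Every $O(d)$-invariant polynomial in several vectors is a polynomial in their inner products. Contracting a kernel with test vectors $v_1,\dots,v_r$ shows that the $M_\sigma$, over all signatures, generate $\mathcal M$. For $n=0$ this says that products of deltas span the invariant tensors.

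**(F2)** [7, 22, 23] Call a partition *allowed* if its first two columns have at most $d$ cells in total. The irreducible complex representations $[\lambda]$ of $O(d)$ are self-dual and are indexed by allowed partitions, with $[1^d]=\det$. The product $[\lambda]\otimes V$ is the direct sum of the $[\mu]$ for which $\mu$ is allowed and differs from $\lambda$ by one cell.

**(F3)** [24, 25] Let $\mathcal H\subset\mathcal P$ be the polynomials killed by all $\nabla_{x_a}\cdot\nabla_{x_b}$. Then $\mathcal P=\mathcal H\oplus\mathfrak m\mathcal P$. The multiplicity of $[\lambda]$ in $\mathcal H\otimes\mathbb C$ is the number $K_n(\lambda)$ of semistandard tableaux of shape $\lambda$ on $n$ letters.

**(F4)** [26] If $d\ge2n-1$, multiplication $\mathcal A\otimes\mathcal H\to\mathcal P$ is bijective.

**(F5)** [27, 28] Let $P(W)$ be the Schensted insertion tableau of a word $W$.

- Appending a letter to $W$ adds one cell by row insertion. Any semistandard tableau with a chosen removable cell arises in this way from exactly one tableau and letter.
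- If the smallest letter occurs once, deleting it removes the top left entry and performs a jeu de taquin slide. The slide can be reversed uniquely from any addable cell.
- The first two columns of $P(W)$ have as many cells as the largest total length of two disjoint strictly decreasing subsequences of $W$.

### A.2 Eliminating a wide signature

Set $\operatorname{wt}\sigma=\sum_{(a,b)\in\sigma}ab$. Write $\tau\prec\sigma$ if $\deg\tau<\deg\sigma$, or if the degrees agree and $\operatorname{wt}\tau>\operatorname{wt}\sigma$.

**Lemma A.1.** *If $\sigma$ is not admissible, then $M_\sigma$ is a combination of admissible $M_\tau$ with $\tau\prec\sigma$. The coefficients are integer polynomials in the $g_{ab}$.*

**Proof.** Some $W_j$ has two disjoint decreasing subsequences of lengths $p+q=d+1$. Let their arcs be $(a_t,b_t)_{t\le p}$ and $(a'_t,b'_t)_{t\le q}$, each listed by increasing left end. All left ends are at most $j$, and all right ends exceed $j$. Hence
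$$\alpha=(a_1,\dots,a_p,b'_q,\dots,b'_1)$$
is strictly increasing, and
$$\beta=(b_1,\dots,b_p,a'_q,\dots,a'_1)$$
is strictly decreasing. The pairs $\{\alpha_t,\beta_t\}$ are the chosen arcs.

Put $v_{r+c}=x_c$, so that $M_\sigma$ contracted with the test vectors is $\prod_{(a,b)\in\sigma}v_a\cdot v_b$. Any $d+1$ vectors in $V$ are dependent, so
$$\sum_{\pi\in S_{d+1}}\operatorname{sgn}(\pi)\prod_{t=1}^{d+1}v_{\alpha_t}\cdot v_{\beta_{\pi(t)}}=0.$$
Multiply by the factors of the remaining arcs of $\sigma$. The identity permutation gives $M_\sigma$.

Every other term contains each test vector once, so up to sign it is a monomial in the $g_{ab}$ times some $M_\tau$. If that monomial is not 1, then $\deg\tau<\deg\sigma$. If it is 1, the degrees agree, and the strict rearrangement inequality
$$\sum_t\alpha_t\beta_{\pi(t)}>\sum_t\alpha_t\beta_t$$
gives $\operatorname{wt}\tau>\operatorname{wt}\sigma$. In both cases $\tau\prec\sigma$. There are finitely many signatures, so induction on $\prec$ finishes the proof. ∎

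### A.3 Counting admissible signatures

A *walk* is a sequence of partitions $\varnothing=\lambda^0,\lambda^1,\dots,\lambda^r$ in which each step adds or removes one cell. Let $u_r(\lambda)$ count the walks that end at $\lambda$ and use only allowed partitions.

**Lemma A.2.** $|\Sigma|=\sum_\lambda u_r(\lambda)K_n(\lambda)=\dim\mathcal M/\mathfrak m\mathcal M$.

**Proof.** Given a signature, let $P_j=P(W_j)$ and let $\lambda^j$ be its shape. If slot $j$ is the left end of an arc $(j,b)$, then $W_j$ is $W_{j-1}$ with $b$ appended. Otherwise $j$ is the unique smallest letter of $W_{j-1}$, and $W_j$ results from deleting it. By (F5), the $\lambda^j$ form a walk. The tableau $P_r$ has entries in $\{r+1,\dots,r+n\}$.

Conversely, take any walk and any semistandard tableau $P_r$ of shape $\lambda^r$ on these letters. For $j=r,\dots,1$, construct $P_{j-1}$ as follows.

- If step $j$ adds a cell, reverse the row insertion from that cell. Record the arc $(j,b)$, where $b$ is the ejected letter.
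- If step $j$ removes a cell, reverse the slide from that cell and write $j$ in the vacated top left cell.

Inductively, $P_j$ is semistandard with all entries greater than $j$. Since $P_0$ is empty, each letter written in the second case is ejected exactly once. The recorded arcs therefore form a signature. By (F5), the two constructions undo each other step by step.

By the last part of (F5), a signature is admissible exactly when all its $\lambda^j$ are allowed. This proves the first equality.

Averaging over $O(d)$ shows that the equivariant elements of $\mathfrak m\mathcal P\otimes V^{\otimes r}$ are those of $\mathfrak m\mathcal M$. Hence (F3) gives
$$\mathcal M/\mathfrak m\mathcal M\cong(\mathcal H\otimes V^{\otimes r})^{O(d)}.$$
After complexification, $[\lambda]$ occurs $u_r(\lambda)$ times in $V^{\otimes r}$ by (F2), and $K_n(\lambda)$ times in $\mathcal H$ by (F3). Schur's lemma gives the second equality. ∎

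### A.4 Completing the proof of (a) and (b)

By (F1) and Lemma A.1, the admissible $M_\sigma$ generate $\mathcal M$. This is the polynomial case of (a). By Lemma A.2,
$$\text{the classes of the }M_\sigma,\ \sigma\in\Sigma,\text{ form a basis of }\mathcal M/\mathfrak m\mathcal M.\tag{4}$$

**Arbitrary kernels.** Fix $X$ and let $U$ be the span of its points. The stabilizer of $X$ is $O(U^\perp)$. Let $\mathcal F_X$ be the space of rank-$r$ tensors that it fixes. By (1), $k(X)\in\mathcal F_X$.

Split each slot according to $V=U\oplus U^\perp$ and apply (F1) to $U^\perp$. This shows that $\mathcal F_X$ is spanned by products of vectors in $U$ and copies of $\delta_{U^\perp}=\delta-\delta_U$. Since $\delta_U\in U\otimes U$, it is spanned by the $M_\sigma(X)$. By Lemma A.1, the admissible ones suffice.

Now choose one configuration for each Gram matrix and expand $k$ there. Equivariance extends (2) to the whole orbit.

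**Minimality.** Send a smooth equivariant kernel $k$ to the class $\bar k\in\mathcal M/\mathfrak m\mathcal M$ of its order-$r$ Taylor polynomial at 0. If $f$ is smooth and invariant, its nonconstant Taylor terms lie in $\mathfrak m$, so $\overline{fk}=f(0)\bar k$. The classes of a generating family must therefore span a space containing every $\overline{M_\sigma}$. By (4), that space has dimension $|\Sigma|$. ∎

### A.5 Uniqueness

We use the standard fact that $N$ generators of a free module of rank $N$ over a commutative ring form a basis.

**The case $d\ge2n-1$.** By (F4), $\mathcal M\cong\mathcal A\otimes(\mathcal H\otimes V^{\otimes r})^{O(d)}$ is free of rank $|\Sigma|$. The admissible $M_\sigma$ are therefore an $\mathcal A$-basis.

Consider the matrix $\Gamma_{\sigma\tau}=\langle M_\sigma,M_\tau\rangle$, whose entries lie in the integral domain $\mathcal A$. If $\det\Gamma=0$, there is a nonzero vector $f$ over $\mathcal A$ with $\Gamma f=0$. Then $|\sum f_\sigma M_\sigma|^2=0$, contradicting the basis property.

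Thus $\det\Gamma(X)\ne0$ at some linearly independent configuration $X$, and there $\dim\mathcal F_X=|\Sigma|$. All linearly independent configurations have stabilizer conjugate to $O(d-n)$, so this dimension is the same for all of them. At each one, the $|\Sigma|$ tensors $M_\sigma(X)$ span $\mathcal F_X$ and hence are independent.

**The case $d<2n-1$.** Put $h=\lfloor d/2\rfloor$, $r=2h$ and $c=d+1-h$. Then $c\le\min(n,d)$. Every signature has at most $r\le d$ arcs and is admissible.

The determinant of the inner products between the lists
$$(v_1,\dots,v_h,x_1,\dots,x_c)\quad\text{and}\quad(v_{h+1},\dots,v_{2h},x_1,\dots,x_c)$$
vanishes, which gives an $\mathcal A$-linear relation among the $M_\sigma$. The signature $\{(a,h+a):a\le h\}$ has coefficient $\det(g_{ab})_{a,b\le c}$, which is nonzero because $c\le d$. If $\mathcal M$ had a basis, it would have $|\Sigma|$ elements by (4), and the $M_\sigma$ would be a basis too. The relation excludes this. ∎

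## Appendix B. Proof of the regularity statements

We prove Theorem 2.1(d). Away from $X=0$, rotating one point onto an axis lowers both $d$ and $n$. Near $X=0$, we subtract Taylor polynomials and rescale. The first step turns some coordinates into parameters, so we include parameters from the start.

Fix integers $m\ge0$ and $s\ge2m$.

**Lemma B.1.** *Let $d,n,p\ge0$ and $0\le r\le s-2m$. For $C^s$ maps $k:\mathbb R^p\times V^n\to V^{\otimes r}$ that are equivariant in $X$, there are continuous linear maps $k\mapsto f_\sigma\in C^m(\mathbb R^p\times\mathrm{Sym}_n)$ such that*
$$k(y,X)=\sum_{\text{all }\sigma}f_\sigma(y,G(X))\,M_\sigma(X).\tag{5}$$

Take $p=0$ and $s=r+2m$, and then apply Lemma A.1. This gives the positive statement in (d).

We prove Lemma B.1 by induction on $\min(d,n)$, for all $p$ and $r$ together. If $n=0$, then $k(y)$ is an invariant tensor, and by (F1) its coefficients can be chosen as fixed linear functions of $k(y)$. If $d=0$, only $r=0$ is nontrivial, and we take $f(y,G)=k(y)$. From now on $d,n\ge1$.

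We will use the following elementary fact.

**(E)** *Suppose $f$ is $C^m$ off a proper linear subspace, and all its derivatives of orders $0,\dots,m$ extend continuously. Then the extension of $f$ is $C^m$.*

Indeed, for $m\ge1$ the formula $f(b)-f(a)=\int_0^1\nabla f(a+t(b-a))\cdot(b-a)\,dt$ holds for segments meeting the subspace at most once. By continuity it holds for all segments, so $f$ is $C^1$. The same argument applies to its derivatives.

### B.1 Away from the origin

Let $\Omega=\mathbb R^p\times(\mathrm{Sym}_n\setminus\{0\})$. We construct continuous linear maps $k\mapsto E_\sigma k\in C^m(\Omega)$ that satisfy (5) for $X\ne0$.

First consider the region $g_{nn}>0$. Write $V=\mathbb R^{d-1}\oplus\mathbb Re$, where $e$ is the last basis vector. Restrict $k$ to the configurations
$$x_a=z_a+w_ae\quad(a<n),\qquad x_n=w_ne,$$
with $w\in\mathbb R^n$ and $Z=(z_1,\dots,z_{n-1})\in(\mathbb R^{d-1})^{n-1}$.

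Splitting each slot writes this restriction as a sum over subsets $I\subset\{1,\dots,r\}$. The term for $I$ has a tensor $k_I(y,w,Z)$ over $\mathbb R^{d-1}$ in the slots $I$, and $e$ in the other slots. Each $k_I$ is $C^s$, is $O(d-1)$-equivariant in $Z$, and has rank at most $r$. The induction hypothesis, with parameters $(y,w)$, gives
$$k_I=\sum_\tau f_{I,\tau}(y,w,G(Z))\,M_\tau(Z),\qquad f_{I,\tau}\in C^m.$$

When $w_n>0$, the arguments are smooth functions of $G$:
$$w_a=g_{an}/\sqrt{g_{nn}}\quad(a\le n),\qquad G(Z)_{ab}=g_{ab}-w_aw_b.$$
These formulas make sense on the whole region $g_{nn}>0$. The tensor factors are
$$e=x_n/w_n,\qquad z_a=x_a-w_ae,\qquad\delta_{\mathbb R^{d-1}}=\delta-e\otimes e.$$
Substituting and expanding gives (5) with coefficients that are $C^m$ on $g_{nn}>0$ and depend linearly and continuously on $k$. The identity holds when $x_n$ is a positive multiple of $e$. By equivariance it holds whenever $x_n\ne0$.

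The same construction works on each region $g_{aa}>0$. On the open set of matrices that are not positive semidefinite, take zero coefficients. These $n+1$ open sets cover $\mathrm{Sym}_n\setminus\{0\}$, and a smooth partition of unity combines the coefficients into $E_\sigma k$.

### B.2 The origin

**Polynomials.** By (F1), we can fix linear maps $L_\sigma$ with $P=\sum_\sigma(L_\sigma P)(G(X))M_\sigma$ for every equivariant polynomial $P(X)$ of degree at most $s$. We choose them degree by degree. If $P$ is homogeneous of degree $j$, then $L_\sigma P$ is a homogeneous polynomial in $G$ of degree $(j-\deg\sigma)/2$, or zero if that is not a nonnegative integer. Extend $L_\sigma$ linearly over polynomials in $y$.

Let $T_u$ be the order-$s$ Taylor polynomial of $k$ at $(u,0)$, in all the variables $(y,X)$. It is equivariant in $X$.

**Gluing.** Choose $\chi\in C_c^\infty(\mathbb R^p)$ whose integer translates sum to 1. Choose $\theta\in C_c^\infty(\mathrm{Sym}_n\setminus\{0\})$ with $\sum_{j\in\mathbb Z}\theta(4^{-j}G)=1$ for $G\ne0$. For each pair $Q=(t,u)$ with $t\in2^{\mathbb Z}$ and $u\in t\mathbb Z^p$, define
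$$\psi_Q(y,G)=\chi\Big(\frac{y-u}t\Big)\,\theta\Big(\frac G{t^2}\Big),\qquad\kappa_Q(y,X)=(k-T_u)(u+ty,tX),$$
$$h_{Q,\sigma}(y,G)=t^{-\deg\sigma}\,(E_\sigma\kappa_Q)\Big(\frac{y-u}t,\frac G{t^2}\Big).$$
The $\psi_Q$ form a locally finite partition of unity on $\Omega$. By homogeneity of $M_\sigma$, we have $k-T_u=\sum_\sigma h_{Q,\sigma}M_\sigma$ for $X\ne0$. Hence the functions
$$f_\sigma=\sum_Q\psi_Q\,(L_\sigma T_u+h_{Q,\sigma})$$
are $C^m$ on $\Omega$, depend linearly on $k$, and satisfy (5) for $X\ne0$.

**Estimates.** Let $(y_0,G_0)$ range over a bounded subset of $\Omega$, and put $\rho=|G_0|^{1/2}$. Constants $C$ may depend on this subset but not on $k$.

Only boundedly many $Q$ have $(y_0,G_0)\in\operatorname{supp}\psi_Q$. Each of them satisfies $\rho/C\le t\le C\rho$ and $|u-y_0|\le C\rho$. Let $\omega$ be the modulus of continuity of the order-$s$ derivatives of $k$ on a sufficiently large fixed ball.

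Let $\partial=\partial_y^\beta\partial_G^\gamma$ have order at most $m$, and put $\nu=|\beta|+2|\gamma|\le2m$. We claim that at $(y_0,G_0)$, for these $Q$,
$$|\partial\psi_Q|\le C\rho^{-\nu},\qquad|\partial h_{Q,\sigma}|+|\partial L_\sigma(T_u-T_{y_0})|\le C\rho^{\,s-\deg\sigma-\nu}\,\omega(C\rho).\tag{6}$$

The bound on $\psi_Q$ is the chain rule.

For $h_{Q,\sigma}$, continuity of $E_\sigma$ bounds the $C^m$ norm of $E_\sigma\kappa_Q$ on $\operatorname{supp}\chi\times\operatorname{supp}\theta$ by a constant times the $C^s$ norm of $\kappa_Q$ on a fixed ball. By Taylor's theorem, the latter norm is at most $Ct^s\omega(Ct)$. Rescaling contributes the factor $t^{-\deg\sigma-\nu}$.

For the last term, write
$$T_u-T_{y_0}=\sum_{|\beta'|+j\le s}(y-y_0)^{\beta'}P_{\beta',j}(X),$$
with $P_{\beta',j}$ equivariant and homogeneous of degree $j$. Its coefficients are constant multiples of derivatives of $T_u-k$ of order $|\beta'|+j$ at $(y_0,0)$. By Taylor's theorem they are at most $C\rho^{s-|\beta'|-j}\omega(C\rho)$. At $y=y_0$ only the terms with $\beta'=\beta$ survive $\partial$. Applying $\partial_G^\gamma L_\sigma$ and evaluating at $G_0$ contributes a factor of at most $C\rho^{\,j-\deg\sigma-2|\gamma|}$. This proves (6).

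**Conclusion.** Since $\sum_Q\psi_Q=1$,
$$f_\sigma-L_\sigma T_{y_0}=\sum_Q\psi_Q\big(L_\sigma(T_u-T_{y_0})+h_{Q,\sigma}\big).$$
The Leibniz rule and (6) give
$$\big|\partial f_\sigma(y_0,G_0)-(\partial L_\sigma T_{y_0})(y_0,G_0)\big|\le C\rho^{\,s-\deg\sigma-\nu}\,\omega(C\rho).\tag{7}$$
The exponent is at least $s-r-2m\ge0$, so the right side tends to zero with $\rho$.

The subtracted quantity in (7) is a polynomial in $G_0$ whose coefficients are linear combinations of derivatives of $k$ of order at most $s$ at $(y_0,0)$. It is therefore continuous in $(y_0,G_0)$ everywhere. Thus every $\partial f_\sigma$ extends continuously across $G=0$, and $f_\sigma$ extends to a $C^m$ function by (E).

Identity (5) holds at $X=0$ by continuity. Finally, (7) bounds the $C^m$ norm of $f_\sigma$ on any bounded set by a constant times the $C^s$ norm of $k$ on a ball. This proves Lemma B.1. ∎

### B.3 Sharpness

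Let $s=r+2m\ge1$ and $\phi(g)=g^m\sin(\log g)$ for $g>0$. Define
$$k(X)=\phi(|x_1|^2)\,x_1^{\otimes r},$$
with $k=0$ where $x_1=0$. Its derivatives of order $j$ are $O(|x_1|^{s-j})$. By (E), $k$ is $C^{s-1}$, and its derivatives of order $s-1$ are Lipschitz.

Take any expansion of $k$ over all signatures. Set $x_1=\sqrt g\,e_1$ and all other points to zero, and contract every index with $\xi=e_1+\mathrm ie_2$. Since $\xi\cdot\xi=0$, only the signature $\sigma_0$ with $M_{\sigma_0}=x_1^{\otimes r}$ survives. Hence
$$f_{\sigma_0}(\operatorname{diag}(g,0,\dots,0))=\phi(g)\qquad(g>0).$$
If $f_{\sigma_0}$ were $C^m$, Taylor's theorem and the bound $|\phi(g)|\le g^m$ would force $\phi(g)/g^m$ to converge as $g\downarrow0$. But $\sin(\log g)$ does not converge. This completes the proof of Theorem 2.1. ∎

### B.4 Proof of Proposition 2.2

Write $k_\sigma$ for the term of (2) indexed by $\sigma$. It is determined by $k$ at $x\ne0$, by part (c). It is also determined at $0$, where only the constant $M_\sigma$ survive and these are independent. Thus $k\mapsto k_\sigma$ is well defined and linear.

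For $x\ne0$, let $\Pi_\sigma(x)$ project a tensor orthogonally onto $\mathcal F_x$ and keep its component along $M_\sigma(x)$ in the admissible basis. This linear map is smooth in $x$ and unchanged by positive scaling of $x$. Its derivatives of order $j$ are therefore $O(|x|^{-j})$.

Suppose $k$ is $C^m$ with $m$ finite. Write $k=T+\kappa$, where $T$ is the order-$m$ Taylor polynomial at 0. The term $T_\sigma$ is polynomial by (a). For $j\le m$, the order-$j$ derivatives of $\kappa$ are $o(|x|^{m-j})$. By the Leibniz rule, so are those of $\kappa_\sigma=\Pi_\sigma\kappa$. Since $\kappa_\sigma(0)=0$, (E) shows that $k_\sigma$ is $C^m$. The case $m=\infty$ follows, and the converse is immediate. ∎

## Appendix C. Proofs for other symmetry groups

### C.1 Pseudotensor kernels

Let $\mathcal M^\epsilon$ be the module of polynomial pseudotensor kernels of rank $r$. Under the bijection of Appendix A.3, $\Sigma^\epsilon$ corresponds to the allowed walks of length $d+r$ with $\lambda^d=(1^d)$, together with a final tableau. The first $d$ steps of such a walk are forced. By (F2), the remaining steps count multiplicities in $\det\otimes V^{\otimes r}$. The proof of Lemma A.2 therefore gives
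$$|\Sigma^\epsilon|=\dim\mathcal M^\epsilon/\mathfrak m\mathcal M^\epsilon.$$

The map $k\mapsto\epsilon\otimes k$ is $\mathcal A$-linear and takes pseudotensor kernels to equivariant kernels of rank $d+r$. A product of two Levi-Civita symbols is a determinant of deltas, so
$$\epsilon\otimes M^\epsilon_\sigma=\sum_{\pi\in S_d}\operatorname{sgn}(\pi)\,M_{\pi\sigma},$$
where $\pi$ permutes the first $d$ slots.

The partners of these slots in $\sigma$ are strictly decreasing, so the rearrangement inequality gives $\pi\sigma\prec\sigma$ for $\pi\ne\mathrm{id}$. By Lemma A.1, the right side is $M_\sigma$ plus a combination of admissible $M_\tau$ with $\tau\prec\sigma$. By (4) at rank $d+r$, the $M^\epsilon_\sigma$ are independent modulo $\mathfrak m\mathcal M^\epsilon$. They therefore form a basis of the quotient, and they generate $\mathcal M^\epsilon$ by induction on degree.

For a general pseudotensor kernel $k$, expand $\epsilon\otimes k$ by Theorem 2.1(a) or (d), and contract the first $d$ indices with $\epsilon/d!$. This expresses $k$ through elements of $\mathcal M^\epsilon$, and hence through the $M^\epsilon_\sigma$, with the stated regularity.

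The same contraction shows that the $M^\epsilon_\sigma(X)$ span the tensors fixed by the determinant-twisted action of the stabilizer of $X$. The arguments for minimality and independence in Appendices A.4 and A.5 now apply with $\det\otimes V^{\otimes r}$ in place of $V^{\otimes r}$. ∎

### C.2 Indefinite forms

Fix $x\ne0$ and put $c=\eta(x,x)$. We show that the admissible $M_\sigma(x)$ form a basis of the tensors fixed by the stabilizer of $x$.

Over $\mathbb C$, a change of coordinates takes $\eta$ to the Euclidean form. By Appendix A.5, the admissible $M_\sigma$ are then a basis of the complex polynomial equivariant kernels over $\mathbb C[\eta(z,z)]$.

Let $Y=\{z\in\mathbb C^d:\eta(z,z)=c\}$. Since $d\ge3$, this is an irreducible hypersurface whose ideal is generated by $\eta(z,z)-c$. Its only possible singular point is $0$, which has codimension at least 2, so $Y$ is normal. By Witt's theorem, the complex orbit of $x$ is $Y\setminus\{0\}$.

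**Spanning.** The real stabilizer of $x$ is $O(x^\perp)$ if $c\ne0$, and $O(x^\perp/\mathbb Rx)\ltimes\mathbb R^{d-2}$ if $c=0$. In both cases it is a real form of the complex stabilizer that meets both of its components, so it is Zariski dense there.

A fixed tensor $T$ therefore defines a regular equivariant map $Rx\mapsto R^{\otimes r}T$ on $Y\setminus\{0\}$. By normality this extends to $Y$, and so it is the restriction of a polynomial map. Averaging over the compact form $O(d)$ makes that polynomial equivariant without changing it on $Y$. Hence $T$ lies in the complex span of the $M_\sigma(x)$. Taking real parts puts it in their real span.

**Independence.** If $\sum a_\sigma M_\sigma(x)=0$, then $\sum a_\sigma M_\sigma$ vanishes on $Y$ by equivariance. It is thus $\eta(z,z)-c$ times a polynomial equivariant kernel. Comparing coefficients in the module basis shows that each constant $a_\sigma$ is divisible by $\eta(z,z)-c$, so $a_\sigma=0$.

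**Expansion and regularity.** By Witt's theorem, the real orbits in $V\setminus\{0\}$ are the level sets of $\eta(x,x)$. This gives the unique expansion. Choose null vectors $u,v$ with $\eta(u,v)=\frac12$. The line $x(g)=u+gv$ avoids the origin and satisfies $\eta(x(g),x(g))=g$. The numbers $f_\sigma(g)$ are the coordinates of $k(x(g))$ in the smoothly varying independent family $M_\sigma(x(g))$, so they are $C^m$ whenever $k$ is. The converse is immediate. ∎
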